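\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{hyperref}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ds}{\frac{d\sigma}{\sigma}}
\newcommand{\Wt}{\widetilde W}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Non-uniqueness and instability for the VCHE]{Non-uniqueness and instability with respect to initial data below $H^{1/2}$ for the viscous Camassa-Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q35; 35A02; 35C06; 49K40; 76D55}
\keywords{viscous Camassa-Holm equations; non-uniqueness; self-similar solution; optimal control; stability; initial data.}

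\begin{abstract}
We study the three-dimensional viscous Camassa-Holm equations in an arbitrary smooth bounded domain. For every initial velocity in the domain $D(A)$ of the Stokes operator and every square integrable force, zero included, we construct a continuum of solutions that are regular for positive times and belong to $C([0,T];H^s)\cap L^2(0,T;H^{1+s})$ for all $s<1/2$. Their $H^1$-norm is unbounded as $t\downarrow0$. The exponent is sharp, since continuity in $D(A^{1/4})$ restores uniqueness. The main step is the construction of a nonzero self-similar solution with zero initial data for the small-scale limit of the equations. As a consequence, global optimal controls of a velocity tracking problem are stable under initial perturbations that are small in $D(A^{1/4})$, whereas for suitable targets smallness in all $H^s$, $s<1/2$, is not enough, even under the second-order sufficient condition.
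\end{abstract}
\maketitle

\section{INTRODUCTION}
Fix a bounded domain $\Omega\subset\R^3$ of class $C^\infty$ and a time $T>0$, and put $Q=\Omega\times(0,T)$. We are interested in minimizing
\begin{equation}\label{P}\tag{\textbf P}
J(h)=\frac12\int_Q|u-u_d|^2\,dxdt+\frac\gamma2\int_Q|h|^2\,dxdt,
\end{equation}
where the velocity $u$ is driven by the control $h$ through the viscous Camassa-Holm equations (VCHE)
\begin{equation}\label{vche}
\begin{cases}
\partial_t(u-\alpha^2\Delta u)+\nu(Au-\alpha^2\Delta Au)+\nabla p
=u\times\curl(u-\alpha^2\Delta u)+h,\\
\dv u=0,\qquad u=Au=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0 .
\end{cases}
\end{equation}
The constants $\alpha,\nu,\gamma$ are positive, $A$ is the Stokes operator and $u_d\in L^2(Q)^3$. The admissible controls form the set
\[
\mathcal H=\{h\in L^2(Q)^3:\ h(x,t)\in\mathcal M\text{ a.e.}\},
\]
with $\mathcal M\subset\R^3$ nonempty, closed and convex.

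System \eqref{vche}, also known as the LANS-$\alpha$ model, goes back to \cite{HMR,FHT}. It is used as a regularization of the Navier-Stokes equations because it is globally well posed in three dimensions \cite{FHT,MS,BS}. That theory rests on an energy equivalent to the squared $H^1$-norm. Below this level, Pennington \cite{Pen} obtained well-posedness for data in $H^{3/4}(\R^3)$.

The optimal control of \eqref{vche} was studied in \cite{AS}. Adapting the approach of Casas and Tr\"oltzsch \cite{CT}, Anh and Giang \cite{AG} considered perturbed initial data $u_0+\phi_\varepsilon$. They obtained the convergence of global optimal controls and, under a second-order sufficient condition, the estimate $\|h_\varepsilon-\hat h\|_{L^2(Q)}\le C\|\phi_\varepsilon\|_{L^2(\Omega)}$ for nearby local ones. Only the kinetic energy of the perturbation appears in this estimate, but it is assumed that $\phi_\varepsilon\to0$ in $H^1$. This leaves the question of the topology in which the initial velocity really determines the flow and its optimal control.

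We show that the threshold is $H^{1/2}$, and that below it the initial velocity does not even determine the flow. For every $u_0\in D(A)$, $h\in L^2(Q)^3$ and $x_0\in\Omega$, Theorem \ref{main} provides a solution that is regular for $t>0$, is continuous in $H^s$ up to $t=0$ for all $s<1/2$, and develops out of a singularity at $(x_0,0)$. In particular, an unforced fluid at rest can start to move, with continuous kinetic energy and with $\nabla u\in L^2(Q)$. For Navier-Stokes solutions that are regular for $t>0$, the energy equality rules this out, so the effect is produced by the regularization itself. Theorem \ref{critical} gives uniqueness and stability in $D(A^{1/4})$, and Theorem \ref{control} transfers the threshold to problem \eqref{P}. Our solutions are unbounded in $H^1$ near $t=0$, so there is no conflict with the works above.

To our knowledge, non-uniqueness for \eqref{vche} is new. For the inviscid model, non-conservative weak solutions were built by Beekie and Novack \cite{BN}. For the Navier-Stokes equations, non-uniqueness has been obtained by convex integration \cite{BV}, by inverse cascades \cite{CP,CDP}, and from unstable self-similar flows. The last approach was proposed in \cite{JS} and carried out with a singular force in \cite{ABC1,ABC2}, and with singular data and computer assistance in \cite{HWY}. Our mechanism is closer to that of Haraux and Weissler \cite{HW} for the semilinear heat equation: we find a self-similar solution whose initial value is zero. It describes two colliding vortex rings, and we obtain it by degree theory from a new a priori bound.

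Section 2 contains the notation and the result in the critical space. The self-similar solution is constructed in Section 3 and inserted into the bounded domain in Section 4. Section 5 is devoted to the control problem.

\section{PRELIMINARIES AND AUXILIARY RESULTS}
\subsection{Function spaces and the nonlinear term}
The substitution $u(x,t)=\frac\nu\alpha\tilde u(x/\alpha,\nu t/\alpha^2)$ allows us to take $\alpha=\nu=1$ in all proofs. The $L^p$-norm is denoted by $\|\cdot\|_p$. Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)^3$, let $H$ and $V$ be its closures in $L^2$ and $H^1$, and put
\[
V_s=D(A^{s/2}),\qquad |u|_s=\|A^{s/2}u\|_2 .
\]
Recall that $V_1=V$, that $V_s\subset H^s(\Omega)^3$, and that $V_s=H\cap H^s(\Omega)^3$ for $0\le s<1/2$.

For vector fields $a,v$ define the distribution $B(a,v)$ by
\[
\langle B(a,v),\varphi\rangle=\int v\cdot(\varphi\cdot\nabla a-a\cdot\nabla\varphi)\,dx .
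\]
If $\dv a=0$, it differs from $\curl v\times a$ by a gradient. With $[a]=\|a\|_\infty+\|\nabla a\|_3$, we have
\begin{equation}\label{B}
|\langle B(a,v),\varphi\rangle|\le C[a]\,\|v\|_2\|\nabla\varphi\|_2 .
\end{equation}
Moreover, $[a]^2\le C|a|_1|a|_2$ on $D(A)$, and $[a]^2\le C\|\nabla a\|_2\|\Delta a\|_2$ on $\dot H^1\cap\dot H^2(\R^3)$. We set
\[
N(a,c)=(I+A)^{-1}\big(B(a,c+Ac)+B(c,a+Aa)\big),
\]
so that
\begin{equation}\label{N}
|N(a,c)|_1\le C\big([a]\,|c|_2+[c]\,|a|_2\big).
\end{equation}
Regarding $h(t)$ as an element of $V'$, we can write \eqref{vche} as
\begin{equation}\label{abs}
u'+Au+\tfrac12N(u,u)=(I+A)^{-1}h .
\end{equation}
For $u\in D(A)$ and $\varphi\in V_3$, the field $\varphi\cdot\nabla u-u\cdot\nabla\varphi$ lies in $V$. An integration by parts therefore gives, with summation over $k$,
\begin{multline}\label{weak}
\langle B(u,u+Au),\varphi\rangle=-\int_\Omega u\cdot(u\cdot\nabla\varphi)\\
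+\int_\Omega\partial_ku\cdot\big(\partial_k\varphi\cdot\nabla u-\partial_ku\cdot\nabla\varphi-u\cdot\nabla\partial_k\varphi\big).
\end{multline}

\subsection{Regular solutions and uniqueness in the critical space}
\begin{definition}
A \emph{regular solution} on $[\tau,T]$ is a solution of \eqref{abs} in $C([\tau,T];V_2)\cap L^2(\tau,T;V_3)\cap H^1(\tau,T;V_1)$. A \emph{$V_s$-solution} is a function $u\in C([0,T];V_s)$ that is a regular solution on $[\tau,T]$ for every $\tau\in(0,T)$.
\end{definition}

We shall use the standard well-posedness result, see \cite{MS,BS} and \cite[Theorem 2.1]{AG}.
\begin{theorem}\label{known}
For $u_0\in D(A)$ and $h\in L^2(Q)^3$ there is exactly one regular solution $\bar u$ on $[0,T]$ with $\bar u(0)=u_0$. Its norm is bounded on bounded sets of data.
\end{theorem}

\begin{theorem}\label{critical}
Let $\bar u$ be a regular solution on $[0,T]$ with $\sup_t|\bar u(t)|_2\le R$. There are $\delta,C>0$, depending on $\bar u$ only through $R$, such that every $V_{1/2}$-solution $u$ with the same force and with $|u(0)-\bar u(0)|_{1/2}\le\delta$ satisfies
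\[
\sup_{0\le t\le T}|u(t)-\bar u(t)|_{1/2}\le C\,|u(0)-\bar u(0)|_{1/2}.
\]
In particular, $\bar u$ is the only $V_{1/2}$-solution with initial value $\bar u(0)$.
\end{theorem}
\begin{proof}
Put $w=u-\bar u$ and $\varphi=(I+A)^{-1}A^{1/2}w$. By Sobolev's inequality,
\[
\|w\|_3+\|\nabla\varphi\|_3\le C|w|_{1/2},\qquad\|\nabla w\|_3+\|\nabla^2\varphi\|_3\le C|w|_{3/2}.
\]
Test the equation for $w$ with $A^{1/2}w$. By \eqref{weak}, its polarization, and the bound $\|\bar u\|_{W^{1,6}}\le CR$, we have for $t>0$
\[
\frac12\frac d{dt}|w|_{1/2}^2+|w|_{3/2}^2\le C|w|_{1/2}|w|_{3/2}^2+CR\,|w|_1|w|_{3/2}.
\]
Since $|w|_1^2\le|w|_{1/2}|w|_{3/2}$, it follows that $\frac d{dt}|w|^2_{1/2}\le CR^4|w|^2_{1/2}$ as long as $|w|_{1/2}$ stays below a fixed constant. Gronwall's lemma and the continuity of $w$ in $V_{1/2}$ give the result.
\end{proof}

\section{A SELF-SIMILAR SOLUTION WITH ZERO INITIAL DATA}
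At small scales $u-\Delta u$ is dominated by $-\Delta u$. This leads to the system
\begin{equation}\label{limit}
\partial_tv-\Delta v+B(W,v)+\nabla p=0,\qquad v=-\Delta W,\qquad\dv W=0,
\end{equation}
which has the same scaling as the Navier-Stokes equations.

\begin{theorem}\label{profile}
There is a smooth solenoidal field $U\not\equiv0$ on $\R^3$, with
\[
|\nabla^kU(y)|\le C_k(1+|y|)^{-2-k}\qquad(k\ge0),
\]
such that $W(x,t)=t^{-1/2}U(x/\sqrt t)$ solves \eqref{limit} in $\R^3\times(0,\infty)$.
\end{theorem}

The proof needs several lemmas. Self-similarity forces $\|\Delta U\|_2^2=\frac14\|\nabla U\|_2^2$. We shall work in a cone of flows with signed vorticity, and show that a large solution in this cone would dissipate too little to satisfy that identity.

\subsection{A fixed point problem in a cone}
We look for an axisymmetric flow without swirl, with $\curl(-\Delta U)=-rq(r,z)e_\theta$ and $q$ odd in $z$. We identify such functions of $y=(r,z)$ with functions on $\R^4\times\R$ that are radial in the first variable, and write $\Delta_5=\partial_r^2+\frac3r\partial_r+\partial_z^2$. Let $\chi=(-\Delta_5)^{-1}q$ and $\phi=(-\Delta_5)^{-1}\chi$. Then $U=-\curl(r\phi e_\theta)$, that is,
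\begin{equation}\label{U}
U^r=r\phi_z,\qquad U^z=-2\phi-r\phi_r .
\end{equation}
The curl of \eqref{limit} becomes the case $S=0$ of
\begin{equation}\label{q}
U\cdot\nabla q=\Delta_5q+\tfrac12y\cdot\nabla q+\tfrac52q+S .
\end{equation}

Let $X$ be the space of continuous functions with the above symmetries and with $\|q\|_X=\sup e^{|y|^2/8}|q|<\infty$. Let $X_+$ be the cone of those with $q\ge0$ for $z>0$. Fix a smooth $S_*\ge0$, $S_*\not\equiv0$, supported in $[1,2]^2$. For $\lambda\ge0$ let $S_\lambda\in X_+$ be the odd extension of
\[
\lambda R^{-4}S_*(y/R),\qquad R=1+\lambda .
\]

A function $q\in X$ has mean zero, and $\phi=c|y|^{-1}*q$ in $\R^5$. Hence $\|U\|_{C^2}\le C\|q\|_X$. Define $\mathcal T_\lambda q$ as the solution $\tilde q$, vanishing at infinity, of
\[
-\Delta_5\tilde q+(U-\tfrac12y)\cdot\nabla\tilde q+\tilde q=\tfrac72q+S_\lambda .
\]
For large $|y|$, the operator on the left multiplies $|y|^{-1}e^{-|y|^2/8}$ by $|y|^2/16+O(|y|)$. By exhaustion and the maximum principle, $\tilde q$ exists, is unique, and satisfies
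\begin{equation}\label{extra}
|\tilde q(y)|\le C(1+|y|)^{-1}e^{-|y|^2/8},
\end{equation}
uniformly for bounded $(q,\lambda)$. Together with interior elliptic estimates, this shows that $(q,\lambda)\mapsto\mathcal T_\lambda q$ is continuous and compact from $X_+\times[0,\infty)$ to $X_+$. Its fixed points are Schwartz functions and solve \eqref{q} with $S=S_\lambda$.

From now until the end of Lemma \ref{bound}, $q\in X_+$ is a fixed point of some $\mathcal T_\lambda$, and constants do not depend on $q$ or $\lambda$. We integrate over the quadrant $r,z>0$ and put
\begin{gather*}
dm=r^3drdz,\qquad d\varrho=zq\,dm,\qquad\Phi=\phi/z\ge0,\\
\mathcal E=\int\Phi\,d\varrho=\int\chi^2dm,\qquad\mathcal D=\int q\chi\,dm,\qquad L=\max(2,\mathcal E^{1/3}).
\end{gather*}
In $\R^3$ we have $\|\nabla U\|_2^2=4\pi\mathcal E$ and $\|\Delta U\|_2^2=4\pi\mathcal D$.

Test \eqref{q} with $\phi\,dm$. The transport term vanishes because $U\cdot\nabla(r^2\phi)=0$, and $\int\phi\,y\cdot\nabla q\,dm=-\frac92\mathcal E$ by scaling. Thus
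\begin{equation}\label{energy}
\mathcal D=\tfrac14\mathcal E+\int S_\lambda\phi\,dm\ \ge\ \tfrac14\mathcal E .
\end{equation}
Next, let $\psi$ be smooth on the closed quadrant, of polynomial growth together with its derivatives, and let $\psi(r,0)=0$. Testing \eqref{q} with $\psi\,r\,drdz$ gives
\begin{equation}\label{test}
-\int U\cdot\nabla\psi\,\frac{d\varrho}{r^2z}=\int\mathcal A\psi\,\frac{d\varrho}{r^2z}-2\int_0^\infty(q\psi)(0,z)\,dz+\int S\psi\,r\,drdz,
\end{equation}
where $\mathcal A\psi=\psi_{rr}-\frac1r\psi_r+\psi_{zz}+\psi-\frac12y\cdot\nabla\psi$.

\subsection{Potential estimates}
Since $\phi=\int_0^\infty se^{s\Delta_5}q\,ds$ and $\chi=\int_0^\infty e^{s\Delta_5}q\,ds$, we have
\[
\Phi(y)=\iint sK_s(y,y')\,d\varrho(y')ds,\qquad\frac{\chi(y)}z=\iint K_s(y,y')\,d\varrho(y')ds,
\]
with the symmetric kernel
\[
K_s(y,y')=\frac{e^{-(r^2+r'^2)/4s}I_1(\xi)}{2s\,rr'}\cdot\frac{e^{-(z-z')^2/4s}(1-e^{-\eta})}{\sqrt{4\pi s}\,zz'},\qquad\xi=\frac{rr'}{2s},\quad\eta=\frac{zz'}s .
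\]
Here $I_j$ are the modified Bessel functions. Differentiating, and using $\xi I_1'=\xi I_0-I_1$, we obtain
\begin{equation}\label{ab}
-\frac{U^z}z=\iint a\,sK_s\,d\varrho(y')ds,\qquad\frac{U^r}r=\phi_z=\iint b\,sK_s\,d\varrho(y')ds,
\end{equation}
where
\[
a=\frac{r(r'-r)}{2s}+\kappa,\qquad\kappa=\xi\Big(\frac{I_0(\xi)}{I_1(\xi)}-1\Big),\qquad b=\frac{z(z'-z)}{2s}+\frac\eta{e^\eta-1}.
\]
The function $\kappa$ is positive, tends to $2$ as $\xi\to0$, and equals $\frac12+O(1/\xi)$ as $\xi\to\infty$. Write $\sigma=\sqrt s$ and $\vartheta=1+|y-y'|/\sigma$. The quotient $(s+rr')/(\sigma+r)^2$ lies between $c\vartheta^{-2}$ and $C\vartheta^2$, and likewise for $z$. Hence
\begin{equation}\label{kappa}
c\le\kappa\le C,\qquad|\kappa-\tfrac12|\le C\vartheta^2\frac\sigma{\sigma+r},\qquad|b-1|\le C\vartheta\frac z\sigma .
\end{equation}

Let $\mathbb B(y,\sigma)$ be the part in the quadrant of the disc with center $y$ and radius $\sigma$. Define
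\begin{gather*}
P(y,\sigma)=\frac{\sigma^2\varrho(\mathbb B(y,\sigma))}{(\sigma+r)^3(\sigma+z)^2},\qquad\Psi(t)=\int\frac{d\varrho(y')}{(t+|y'|)^3},\\
\Theta(y)=\int_0^\infty\Big(\frac z\sigma+\frac\sigma{\sigma+r}\Big)P(y,\sigma)\ds .
\end{gather*}

\begin{lemma}\label{pot}
{\rm(i)} Let $k\ge0$, and let $F>0$ satisfy $F(\sigma')\le4F(\sigma)$ for $\frac12\le\sigma'/\sigma\le2$. Then, with constants depending only on $k$,
\[
\iint F(\sigma)\vartheta^ksK_s\,d\varrho(y')ds\asymp\int_0^\infty F(\sigma)P(y,\sigma)\ds .
\]
{\rm(ii)} $P(y,\sigma)\log\max(2,r/\sigma)\le C\Phi(y)$.

\noindent{\rm(iii)} $\Theta\le C(1+z/r)\Phi$. If $z\le kr$, then also $\Theta(y)\le C_k\Psi(|y|)$.

\noindent{\rm(iv)} $\Psi(|y|)\le C\Phi(y)$, and $(2t)^{-3}\varrho\{|y|\le t\}\le\Psi(t)\le C(L/t)^{3/2}$.
\end{lemma}
\begin{proof}
(i) From $I_1(\xi)\asymp\xi(1+\xi)^{-3/2}e^\xi$ we get
\[
sK_s\asymp(s+rr')^{-3/2}(s+zz')^{-1}e^{-|y-y'|^2/4s}.
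\]
For the lower bound, keep only $|y-y'|<\sigma$. For the upper bound, note that $\vartheta^ksK_s\le C(\sigma+r)^{-3}(\sigma+z)^{-2}e^{-|y-y'|^2/5s}$. Split the $y'$-integral into dyadic annuli of radii $2^j\sigma$, and take $2^j\sigma$ as the new variable. This costs a factor $C^j$, which is summable against the Gaussian.

(ii) We have $P(y,\sigma')\ge P(y,\sigma)/8$ for $\sigma\le\sigma'\le\max(2\sigma,r)$. Integrate in $\sigma'$ and use (i).

(iii) The range $\sigma\le r$ contributes to $\Theta$ at most
\[
\frac{2\varrho(\mathbb B(y,r))}{r^2(r+z)}=16\Big(1+\frac zr\Big)P(y,r).
\]
Hence $\Theta\le C(1+z/r)\int_r^\infty P\,d\sigma/\sigma$. The last integral is bounded both by $C\Phi$ and by $\int\max(r,|y-y'|)^{-3}d\varrho(y')$.

(iv) The first bound follows from (i) by keeping only $\sigma\ge|y|+|y'|$. The lower bound for $\Psi$ is obvious. Together they give $\mathcal E\ge ct^{-3}\varrho\{|y|\le t\}^2$, and a dyadic summation yields the upper bound.
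\end{proof}

\begin{lemma}\label{rough}
We have $R\le CL$, $\ \sup|q|\le CL^9$ and $\|q\|_X\le Ce^{CL^3}$.
\end{lemma}
\begin{proof}
Take $\psi=S_*(y/R)$ in \eqref{test}. On its support $r\asymp z\asymp R$, so \eqref{ab} and Lemma \ref{pot} give $|U|\le CR(\Phi+\Theta)\le CR\Phi$ there. Thus
\[
\frac{c\lambda}R\le\frac{\mathcal E+\varrho\{|y|\le3R\}}{R^3}\le C\Big(\frac LR\Big)^3+C\Big(\frac LR\Big)^{3/2},
\]
which implies $R\le CL$. By the Cauchy-Schwarz inequality and scaling, $\int S_\lambda\phi\,dm\le CR^{3/2}\mathcal E^{1/2}$. So $\mathcal D\le CL^3$ by \eqref{energy}, and $\|U\|_\infty\le C(\mathcal{ED})^{1/4}\le CL^{3/2}$.

Consequently there is $R_0=CL^{3/2}$ such that, for $|y|\ge R_0$, the source vanishes and $e^{-|y|^2/8}$ is a strict supersolution of \eqref{q}. In view of \eqref{extra}, the maximum principle applied to $e^{|y|^2/8}q$ gives
\[
|q(y)|\le e^{(R_0^2-|y|^2)/8}\max_{|y'|=R_0}|q(y')|\qquad(|y|\ge R_0).
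\]
In particular, $\mu=\max q$ is attained in $\{|y|\le R_0\}$, where the drift is $O(L^{3/2})$. If $\mu\ge1$, the interior gradient estimate shows that $q\ge\mu/2$ on a ball in $\R^5$ of radius $d=cL^{-3/2}$. Testing $q=-\Delta_5\chi$ with a bump function on this ball, we get $\mu d^5\le C\mathcal E^{1/2}d^{1/2}$. Hence $\mu\le CL^9$, and the bound in $X$ follows.
\end{proof}

\subsection{The a priori bound}
We first limit the amount of energy near the axis. Moments of signed vorticity were used for colliding rings in the Euler equations by Choi and Jeong \cite{CJ}. Here we need a moment adapted to the solution.

\begin{lemma}\label{virial}
$\displaystyle\int\Big(\frac1r+\frac1{r^2}\Big)\Phi\,d\varrho\le CL^2$.
\end{lemma}
\begin{proof}
Fix a smooth $f_1$ with $f_1'\ge1$, such that $f_1(z)=z$ on $[0,1]$ and $f_1(z)=z^2-4z$ on $[6,\infty)$. For $\ell\ge1$ and $0<\epsilon\le1/10$, to be chosen, we use \eqref{test} with
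\[
\psi=f(z)-\epsilon zg(r),\qquad f(z)=\ell^2f_1(z/\ell),\qquad g(r)=r\,\frac{r-1}{r+1}.
\]
Note that $f'\asymp\ell+z$, $|f''|\le C$, and $f'$ is constant on $[0,\ell]$.

\textbf{Step 1. The nonlinear term.} Consider the measure $d\mathfrak e=sK_s\,ds\,d\varrho(y)d\varrho(y')$, which is symmetric in $(y,y')$. By \eqref{ab}, the left side of \eqref{test} is $\mathcal N_1+\epsilon\mathcal N_2$, where
\[
\mathcal N_1=\int\frac{f'(z)}{r^2}\,a\,d\mathfrak e,\qquad\mathcal N_2=\int\Big(\frac{g'(r)}r\,b-\frac{g(r)}{r^2}\,a\Big)d\mathfrak e .
\]
These integrals converge absolutely term by term, because $q/z$ is bounded and rapidly decreasing.

In $\mathcal N_1$ we symmetrize the contribution of $a-\kappa$. For $r\ge r'$ the result is
\[
\frac{r-r'}{4s}\Big(\frac{f'(z')}{r'}-\frac{f'(z)}r\Big)\ge\frac{r-r'}{4sr}\big(f'(z')-f'(z)\big).
\]
In all cases it is thus at least $-C\frac{|r-r'||z-z'|}{s\max(r,r')}\mathbf 1_{\{\max(z,z')>\ell\}}$. By symmetry it suffices to integrate this bound over $z\ge z'$, where $|z-z'|\le\min(z,\vartheta\sigma)$. Lemma \ref{pot}(i) with $F=\min(1,z/\sigma)$ gives
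\[
\mathcal N_1\ge c\int\frac{\ell+z}{r^2}\Phi\,d\varrho-C\int_{\{z>\ell\}}\frac{\min(\Phi,\Theta)}r\,d\varrho .
\]

In $\mathcal N_2$ the contribution of $a-\kappa$ symmetrizes to
\[
\frac{r-r'}{4s}\Big(\frac{g(r)}r-\frac{g(r')}{r'}\Big)\ge0 .
\]
Moreover $|g|\le r$, $|g'|\le1$ and $g'-\frac g{2r}\ge\frac12-\frac1r$. Hence, by \eqref{kappa},
\[
\mathcal N_2\ge\int\frac1r\Big(\frac12-\frac1r-|b-1|-|\kappa-\tfrac12|\Big)d\mathfrak e\ge\int\Big(\frac\Phi{2r}-\frac\Phi{r^2}-\frac{C\Theta}r\Big)d\varrho .
\]

We now use Lemma \ref{pot}(iii). Fix $k$ large and $\epsilon$ small, independently of $\ell$. Then half of the first term of $\mathcal N_1$ absorbs $\epsilon\Phi/r^2$ everywhere, and the other negative terms on $\{z\ge kr\}\cup\{|y|\le\ell\}$. On the complement, $r\asymp|y|$ and $\Theta\le C\Psi(|y|)$. Therefore
\begin{equation}\label{lower}
\mathcal N_1+\epsilon\mathcal N_2\ge c_1\int\Big(\frac\ell{r^2}+\frac1r\Big)\Phi\,d\varrho-C\int_{\{|y|>\ell\}}\frac{\Psi(|y|)}{|y|}\,d\varrho .
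\end{equation}

\textbf{Step 2. The linear terms.} We have $g''\ge0$, $g'/r\le4-1/r$ and $rg'-g\le2$. Thus
\[
\mathcal A\psi\le f''+f-\tfrac12zf'+5\epsilon z-\epsilon z/r .
\]
For $z\ge6\ell$ this is at most $2-2\ell z+5\epsilon z\le0$. For $z\le6\ell$ it is at most $z(C_1\ell-\epsilon/r)$. The axis term in \eqref{test} is nonpositive. So the right side of \eqref{test} does not exceed
\begin{equation}\label{upper}
\int_{\{z\le6\ell\}}\Big(C_1\ell-\frac\epsilon r\Big)_+\frac{d\varrho}{r^2}+C(\ell R+R^2).
\end{equation}

\textbf{Step 3. Choice of $\ell$.} Let $C_0$ be a large constant, and let $\ell$ be the smallest $t\ge1$ with $\Psi(t)\le C_0$. By Lemma \ref{pot}(iv), $\ell\le CL$ and $\Psi(t)\le C\min(1,(L/t)^{3/2})$ for $t\ge\ell$. Summing over $t=2^j\ell$, $j\ge0$, we find
\[
\int_{\{|y|>\ell\}}\frac{\Psi(|y|)}{|y|}d\varrho\le C\sum t^2\Psi(t)^2\le CL^2,\qquad\int_{\{|y|>\ell\}}\frac{d\varrho}{|y|^2}\le C\sum t\Psi(t)\le CL .
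\]
Since $R\le CL$, it remains to treat the part of the integral in \eqref{upper} where $r\le\ell$. There $|y|\le7\ell$.

If $\ell=1$, the integrand is bounded and $\varrho\{|y|\le7\}\le CC_0$. If $\ell>1$, then $\Psi(\ell)=C_0$, and so $\Phi\ge c\Psi(7\ell)\ge7^{-3}cC_0$ on this set. We fix $C_0$ so that the last number is at least $2C_1/c_1$. This part is then absorbed by \eqref{lower}, and the lemma follows.
\end{proof}

\begin{lemma}\label{bound}
There is a constant $L_0$ such that $L\le L_0$.
\end{lemma}
\begin{proof}
Suppose that $L$ is large, so that $\mathcal E=L^3$. Put
\[
\hat r=(r^2+L^{-1})^{1/2},\qquad M(r)=1+L/\hat r,\qquad P^*(y)=\sup_{\sigma\le L^{1/8}M^{-1/2}}P(y,\sigma).
\]
Then $M\ge\hat r^{-2}$, and $M(r')\asymp M(r)$ whenever $|r'-r|\le\frac12M(r)^{-1/2}$. We claim that
\begin{equation}\label{gain}
\int M\Phi\,d\varrho\le CL^3,\qquad\int MP^*d\varrho\le\frac{CL^3}{\log L}.
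\end{equation}
The first bound follows from Lemma \ref{virial}. For $r\ge L^{-1/2}$ we have $rM^{1/2}\ge cL^{1/4}$, so $P^*\le C\Phi/\log L$ by Lemma \ref{pot}(ii). For $r\le L^{-1/2}$ we have $MP^*\le CL^{1/2}\Phi/r^2$, whose integral is at most $CL^{5/2}$. This proves \eqref{gain}.

\textbf{Step 1. The stretching rate.} We use an argument of Brezis-Gallouet type \cite{BG}. By \eqref{ab}, \eqref{kappa} and Lemma \ref{pot}(i),
\[
|\phi_z(y)|\le C\int_0^\infty p(\sigma)\ds,\qquad p(\sigma)=\frac{\sigma\varrho(\mathbb B(y,\sigma))}{(\sigma+r)^3(\sigma+z)} .
\]
Let $t=\sigma+r$. For $y'\in\mathbb B(y,\sigma)$ we have $r'\le t$ and $P(y',2\sigma)\ge cP(y,\sigma)$. Also $P(y,\sigma)\varrho(\mathbb B(y,\sigma))=t^3p^2$. Lemma \ref{virial} therefore gives
\[
\int_0^\infty(t^2+t)\,p(\sigma)^2\ds\le CL^2 .
\]
For $\sigma\le L^{-3}$ we use $p\le C\sigma^3\sup|q|$ and Lemma \ref{rough}. For $\sigma\ge L^{-3}$ we use the Cauchy-Schwarz inequality and $t^2+t\ge(r+1)t$. The result is
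\begin{equation}\label{stretch}
|\phi_z|\le C+CL\Big(\frac{\log(1+L^3r)}{r^2+r}\Big)^{1/2}\le C\sqrt{\log L}\,\big(M+L^{-1/2}r^{-2}\big).
\end{equation}
The last inequality is checked separately for $r\ge L^{-1/2}$, for $L^{-1}\le r\le L^{-1/2}$ (where $M\asymp L^{3/2}$), and for $r\le L^{-1}$.

\textbf{Step 2. A weighted enstrophy bound.} Let
\[
Y=\int M^{-1}q^2dm,\qquad\Pi=\int M^{-2}|\nabla q|^2dm .
\]
The weight $G=M^{-2}$ satisfies $0\le rG'\le2G$ and $|\Delta_5G|\le CG\hat r^{-2}\le CGM$. Testing \eqref{q} with $Gq\,dm$, and dropping the nonpositive contribution of $y\cdot\nabla q$, we obtain
\[
\Pi\le\frac12\int\big(\Delta_5G+5G+(2G+rG')\phi_z\big)q^2dm+\int GS_\lambda q\,dm .
\]
We have $\int S_\lambda^2dm\le C$. Since $G$ is nondecreasing, Hardy's inequality gives $\int Gq^2r^{-2}dm\le\Pi$. By \eqref{stretch}, for large $L$,
\begin{equation}\label{Pi}
\Pi\le C\sqrt{\log L}\;Y+C .
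\end{equation}

Let $0<\delta\le\frac12$. Define $r_0=0$, $d_j=\delta M(r_j)^{-1/2}$ and $r_{j+1}=r_j+d_j$. Divide each strip $r_j<r<r_{j+1}$ into squares $Z$ of side $d_j$. Poincar\'e's inequality on $Z$, with the mean taken with respect to $z\,dm$, gives
\begin{align*}
\int_Zq^2dm&\le Cd_j^2\int_Z|\nabla q|^2dm+\frac{C\,m(Z)\varrho(Z)^2}{(\int_Zz\,dm)^2}\\
&\le Cd_j^2\int_Z|\nabla q|^2dm+Cd_j^{-4}\int_ZP(y,2d_j)\,d\varrho .
\end{align*}
The constant is uniform: for $j=0$ this is the inequality on a cylinder in $\R^5$, and for $j\ge1$ the weight $r^3$ is comparable to a constant on $Z$. Multiply by $M(r_j)^{-1}$ and sum. By \eqref{gain},
\[
Y\le C\delta^2\Pi+C\delta^{-4}L^3/\log L .
\]
Choose $\delta^2=c(\log L)^{-1/2}$ with $c$ small. Then \eqref{Pi} yields $Y\le CL^3$.

\textbf{Step 3. The dissipation.} By Lemma \ref{pot}(i) with $F=\sigma^{-2}$, and the substitution $\sigma=\tau M^{-1/2}$,
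\[
\mathcal D\le C\int_0^\infty\mathcal D(\tau)\frac{d\tau}\tau,\qquad\mathcal D(\tau)=\tau^{-2}\int M\,P(y,\tau M^{-1/2})\,d\varrho .
\]
Let $q_\tau(y)$ be the $m$-average of $q$ over $\mathbb B(y,\tau M^{-1/2})$. The definition of $P$ gives $\sigma^{-2}zP\le C\sigma^2q_\tau$. For $\tau\le\delta$, the function $M$ is comparable to a constant on each of these discs, so $q\mapsto q_\tau$ is bounded in $L^2(M^{-1}dm)$ by Schur's test. Hence
\[
\mathcal D(\tau)\le C\tau^2\int M^{-1}qq_\tau\,dm\le C\tau^2Y\qquad(\tau\le\delta).
\]
For $\delta\le\tau\le1/\delta$ we use the second bound in \eqref{gain}, and for $\tau\ge1/\delta$ the first. Altogether,
\[
\mathcal D\le C\delta^2Y+\frac{CL^3}{\delta^2\log L}+C\delta^2L^3\le\frac{CL^3}{\sqrt{\log L}} .
\]
Since $\mathcal D\ge L^3/4$ by \eqref{energy}, $L$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
We use the fixed point index in the cone $X_+$, as in \cite{dFLN}. By Lemmas \ref{rough} and \ref{bound}, the fixed points of all the maps $\mathcal T_\lambda$ lie in a bounded set, and there are none for large $\lambda$. By homotopy invariance, $\mathcal T_0$ has index $0$ on a large ball.

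Suppose that $q=\theta\mathcal T_0q$ with $q\in X_+$ and $0\le\theta\le1$. Then \eqref{q} holds with $S=-\frac72(1-\theta)q$. For $\psi=r^2z$ we have $\mathcal A\psi=-\psi/2$, and \eqref{test} gives
\[
\frac12\int d\varrho\le\int\Big(\frac{2U^r}r+\frac{U^z}z\Big)d\varrho\le C\|q\|_X\int d\varrho .
\]
Thus $q=0$ if $\|q\|_X$ is small, and $\mathcal T_0$ has index $1$ on a small ball.

It follows that $\mathcal T_0$ has a fixed point $q\ne0$. This is a Schwartz function of mean zero, so $|\nabla^k\phi|\le C_k(1+|y|)^{-2-k}$. The field \eqref{U} has all the stated properties.
\end{proof}

\section{NON-UNIQUENESS IN BOUNDED DOMAINS}
We can now state the main result of the paper.

\begin{theorem}\label{main}
Let $\alpha,\nu>0$, $u_0\in D(A)$ and $h\in L^2(Q)^3$, and let $U$ be given by Theorem \ref{profile}. For every $x_0\in\Omega$ there is a solution $u$ of \eqref{vche}, regular on $[\tau,T]$ for all $\tau\in(0,T)$, such that $u(0)=u_0$,
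\[
u\in C([0,T];V_s)\cap L^2(0,T;V_{1+s})\quad\text{for all }0\le s<\tfrac12,\qquad u\in L^\infty(0,T;V_{1/2}),
\]
and
\begin{equation}\label{asym}
\sup_{0<t\le T}\Big\|u(t)-\sqrt{\frac\nu t}\;U\Big(\frac{\cdot-x_0}{\sqrt{\nu t}}\Big)\Big\|_{H^1(\Omega)}<\infty .
\end{equation}
In particular, $|u(t)|_1\asymp t^{-1/4}$ as $t\downarrow0$, and different points $x_0$ give different solutions. Hence, for $0\le s\le2$, the $V_s$-solution with data $(u_0,h)$ is unique if and only if $s\ge1/2$.
\end{theorem}

We glue an inner problem on $\R^3$ to an outer problem on $\Omega$, as Albritton, Bru\'e and Colombo \cite{ABC2} did for the Navier-Stokes equations. No information on the stability of $U$ is needed.

Take $x_0=0$. Let $\dot V$ be the space of solenoidal fields in $\dot H^1(\R^3)$, and let $\mathsf G:\dot H^{-1}\to\dot V$ be the solution operator of the stationary Stokes system. Put
\[
N_0(a,c)=-\mathsf G\big(B(a,\Delta c)+B(c,\Delta a)\big).
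\]
The field $W$ satisfies $[W]=Ct^{-1/2}$, $\|\Delta W\|_2=Ct^{-3/4}$ and
\begin{equation}\label{W}
|\nabla^kW|+t|\nabla^k\partial_tW|\le C_k\sqrt t\,(\sqrt t+|x|)^{-2-k}.
\end{equation}
For $0<\theta<1/4$ and $0<T_0\le\min(1,T)$, let $\mathcal X,\mathcal Y$ be the spaces with norms
\[
\|w\|_{\mathcal X}=\operatorname*{ess\,sup}_{0<t<T_0}t^{-\theta}\big(|w|_1+t^{1/2}|w|_2\big),\qquad\|F\|_{\mathcal Y}=\operatorname*{ess\,sup}_{0<t<T_0}t^{1-\theta}|F|_1 .
\]
Let $\mathcal X_0,\mathcal Y_0$ be their analogues on $\R^3\times(0,\infty)$, with $\|\nabla\cdot\|_2$ and $\|\Delta\cdot\|_2$ in place of $|\cdot|_1$ and $|\cdot|_2$. Note that $[w(t)]\le Ct^{\theta-1/4}\|w\|_{\mathcal X}$, and likewise in $\mathcal X_0$. Constants below do not depend on $T_0$.

\begin{lemma}\label{inner}
For some $\theta\in(0,1/4)$ there is a bounded linear operator $\mathcal R_0:\mathcal Y_0\to\mathcal X_0$ such that $w=\mathcal R_0F$ solves $\partial_tw-\Delta w+N_0(W,w)=F$ for $t>0$.
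\end{lemma}
\begin{proof}
By \eqref{B}, $N_0(W(t),\cdot)$ is bounded from $\dot V\cap\dot H^2$ to $\dot V$, uniformly for $1\le t\le16$. By Duhamel's formula, the Cauchy problem on $[1,16]$ is well posed, and
\begin{equation}\label{cauchy}
\|w(t)\|_{\dot V}+(t-1)^{1/2}\|\Delta w(t)\|_2\le C\big(\|w(1)\|_{\dot V}+\|F\|_{L^\infty(1,16;\dot V)}\big).
\end{equation}
For $F=0$, let $\mathsf T$ be the operator $w(1)\mapsto\sqrt2\,w(2\,\cdot,4)$ on $\dot V$. The rescaling is an isometry of $\dot V$, so the heat part of $\mathsf T$ has norm at most one.

The Duhamel part of $\mathsf T$ is compact. To see this, approximate $W(t)$ by $C_c^\infty$ fields in the norm $[\,\cdot\,]+\|\Delta\cdot\|_2$. For $\tau>0$, the operator $e^{\tau\Delta}$ maps bounded subsets of $\dot H^{-1}$ with a common compact support to precompact sets. Hence $e^{(4-t)\Delta}N_0(W(t),\cdot)$ is compact for $t<4$. Now apply \eqref{cauchy} and dominated convergence to a weakly null sequence of initial values.

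The spectrum of $\mathsf T$ outside the closed unit disc is therefore countable. Choose $\theta\in(0,1/4)$ so that it misses the circle of radius $4^\theta$.

For $n\in\mathbb Z$, the function $w_n(x,t)=2^{n/2}w(2^nx,4^nt)$ has to solve the same equation, with a force bounded on $[1,16]$ by $C4^{n\theta}\|F\|_{\mathcal Y_0}$. These pieces fit together if
\[
w_{n+1}(1)=\mathsf Tw_n(1)+f_n,
\]
where $f_n$ is linear in $F$ and $\|f_n\|_{\dot V}\le C4^{n\theta}\|F\|_{\mathcal Y_0}$. Since $4^{-\theta}\mathsf T$ has no spectrum on the unit circle, this recursion has exactly one solution with $4^{-n\theta}w_n(1)$ bounded. It is obtained by summing from $-\infty$ on the stable subspace and from $+\infty$ on the unstable one, and the bound is $C\|F\|_{\mathcal Y_0}$. Finally, \eqref{cauchy} for $w_n$ and $4\le t\le16$ gives the estimate in $\mathcal X_0$.
\end{proof}

Fix this $\theta$, and balls $\omega_0\Subset\omega_1\Subset\omega_2\Subset\Omega$ centered at $0$. Let $\zeta\in C_c^\infty(\omega_2)$ equal one near $\overline{\omega_1}$. Let $\mathfrak B$ be the Bogovski\u\i\ operator of the annulus $\omega_2\setminus\overline{\omega_1}$. It is a right inverse of the divergence on functions of mean zero, bounded from $H_0^k$ to $H_0^{k+1}$ for all $k\ge0$ \cite[Section III.3]{Galdi}. For solenoidal $w$, put
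\[
\mathcal Cw=\zeta w-\mathfrak B(w\cdot\nabla\zeta),\qquad\Wt=\mathcal CW .
\]
The field $\mathcal Cw$ is solenoidal, has compact support in $\Omega$, and equals $w$ in $\omega_1$. In particular, $A\mathcal Cw=-\Delta\mathcal Cw$. We have
\begin{equation}\label{cut}
\|\mathcal Cw-w\|_{H^k(\Omega)}\le C_k\|w\|_{H^k(\Omega\setminus\omega_1)},\qquad|\mathcal C\Delta w-\Delta\mathcal Cw|_1\le C\|w\|_{H^2(\Omega)} .
\end{equation}
By \eqref{W} and interpolation, for $t\le1$,
\begin{equation}\label{Wt}
\begin{gathered}
\|\Wt-W\|_{H^k(\Omega)}+t\|\partial_t(\Wt-W)\|_{H^k(\Omega)}\le C_k\sqrt t,\\
|\Wt|_s\le Ct^{(1-2s)/4}\qquad(0\le s\le2).
\end{gathered}
\end{equation}

\begin{lemma}\label{outer}
For small $T_0$ there is a linear operator $\mathcal R:\mathcal Y\to\mathcal X$, with $\|\mathcal R\|\le C$, such that $w=\mathcal RF$ solves
\[
\mathcal Lw:=w'+Aw+N(\Wt,w)=F\qquad\text{on }(0,T_0).
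\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} We compare the two elliptic problems. Let $f=\dv f_1+f_0$, with $f_1\in L^2(\R^3)$ and $f_0\in L^{6/5}(\R^3)$. Then
\begin{multline}\label{compare}
|(I+A)^{-1}f-\mathcal C\mathsf Gf|_1\le C\big(\|f_1\|_{L^1(\omega_0)}+\|f_0\|_{L^1(\omega_0)}\\
+\|f_1\|_{L^2(\R^3\setminus\omega_0)}+\|f_0\|_{L^{6/5}(\R^3\setminus\omega_0)}\big).
\end{multline}
Both operators are bounded on $\dot H^{-1}$, so it suffices to consider $f_0,f_1$ vanishing outside $\omega_0$. The kernel of $\mathsf G$ is homogeneous of degree $-1$ and smooth off the origin. Hence the norms of $\mathsf Gf$ in $L^{6/5}(\Omega)$ and in $H^1(\Omega\setminus\omega_1)$ are at most $C(\|f_1\|_1+\|f_0\|_1)$. Now \eqref{compare} follows from \eqref{cut} and the identity
\[
\langle(I+A)\mathcal C\mathsf Gf-f,\varphi\rangle=\int_\Omega\mathcal C\mathsf Gf\cdot\varphi+\int_\Omega\nabla(\mathcal C\mathsf Gf-\mathsf Gf):\nabla\varphi,\qquad\varphi\in V .
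\]

We apply this to $f=B(a,v)+B(c,\tilde a)$, where $(a,\tilde a)$ is $(W,-\Delta W)$ or $(\Wt,\Wt-\Delta\Wt)$. Here $\|a\|_{H^1}\le Ct^{-1/4}$ and $\|\tilde a\|_{3/2}\le Ct^{-1/2}$. Outside $\omega_0$, all Sobolev norms of $a$ and $\tilde a$ are $O(\sqrt t)$. Therefore
\begin{equation}\label{compare2}
|(I+A)^{-1}f-\mathcal C\mathsf Gf|_1\le C\big(t^{-1/4}\|v\|_2+t^{-1/2}[c]\big).
\end{equation}

\textbf{Step 2.} Given $F\in\mathcal Y$, put
\[
w_1(t)=\int_0^te^{-(t-\tau)A}F(\tau)\,d\tau,\qquad f=B(\Wt,w_1+Aw_1)+B(w_1,\Wt-\Delta\Wt).
\]
Since $\theta>0$, we have $\|w_1\|_{\mathcal X}\le C\|F\|_{\mathcal Y}$. The distribution $f(t)$ has compact support in $\Omega$. Extending $f$ by zero to $\R^3\times(0,\infty)$, we get $\|\mathsf Gf\|_{\mathcal Y_0}\le C\|F\|_{\mathcal Y}$ from \eqref{B}. Let $w_2=-\mathcal R_0\mathsf Gf$ and $w=w_1+\mathcal Cw_2$. Then $\|w\|_{\mathcal X}\le C\|F\|_{\mathcal Y}$ and
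\begin{align*}
\mathcal Lw-F={}&\big((I+A)^{-1}f-\mathcal C\mathsf Gf\big)+\big(N(\Wt,\mathcal Cw_2)-\mathcal CN_0(W,w_2)\big)\\
&+(\mathcal C\Delta w_2-\Delta\mathcal Cw_2).
\end{align*}
Each bracket is bounded in $V$ by $Ct^{\theta-3/4}\|F\|_{\mathcal Y}$. For the first and the third, this follows from \eqref{compare2} and \eqref{cut}. For the second, \eqref{B}, \eqref{W} and \eqref{cut} show that $(I+A)N(\Wt,\mathcal Cw_2)$ differs in $V'$ from $-B(W,\Delta w_2)-B(w_2,\Delta W)$ by at most
\[
C\big(t^{-1/2}\|\nabla w_2\|_2+\|\Delta w_2\|_2\big),
\]
and then \eqref{compare2} applies again. Thus $\|\mathcal Lw-F\|_{\mathcal Y}\le CT_0^{1/4}\|F\|_{\mathcal Y}$. A Neumann series turns the map $F\mapsto w$ into an exact right inverse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\rho=\Wt'+A\Wt+\frac12N(\Wt,\Wt)$. Subtracting \eqref{limit}, we have in $V'$
\begin{align*}
(I+A)\rho={}&(\partial_t-\Delta)\Wt+B(\Wt,\Wt)-\Delta(\partial_t-\Delta)(\Wt-W)\\
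&+\big(B(W,\Delta W)-B(\Wt,\Delta\Wt)\big).
\end{align*}
The first term is $O(t^{-1/2}|x|^{-2})$, hence $O(t^{-1/2})$ in $L^{6/5}(\Omega)$. The last bracket vanishes in $\omega_1$. By \eqref{B}, \eqref{W} and \eqref{Wt}, we conclude that $|\rho|_1\le Ct^{-1/2}$.

Let $\bar u$ be the regular solution of Theorem \ref{known}. The function $u=\bar u+\Wt+w$ solves \eqref{abs} on $(0,T_0)$ if
\[
w=-\mathcal R\big(\rho+N(\Wt,\bar u)+N(\bar u,w)+\tfrac12N(w,w)\big).
\]
By \eqref{N},
\begin{gather*}
\|\rho+N(\Wt,\bar u)\|_{\mathcal Y}\le CT_0^{1/4-\theta},\qquad\|N(\bar u,w)\|_{\mathcal Y}\le CT_0^{1/2}\|w\|_{\mathcal X},\\
\|N(w,\tilde w)\|_{\mathcal Y}\le CT_0^{1/4+\theta}\|w\|_{\mathcal X}\|\tilde w\|_{\mathcal X}.
\end{gather*}
For small $T_0$, the contraction principle gives a solution $w$ in the unit ball of $\mathcal X$.

Away from $t=0$ we have $u\in L^\infty(V_2)$ and $u'+Au\in L^2(V)$. By maximal regularity, $u$ is a regular solution on each $[\tau,T_0]$. Theorem \ref{known} continues it up to $T$. Finally, $|w(t)|_1\le t^\theta$, and $|w(t)|_2\le t^{\theta-1/2}$ is square integrable. Together with \eqref{Wt}, this gives the initial condition, the stated regularity and \eqref{asym}. Uniqueness for $s\ge1/2$ is Theorem \ref{critical}.
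\end{proof}

\begin{remark}
By \eqref{weak}, the nonlinear term is an integrable distribution as soon as $u\in L^2(0,T;V)$. So these solutions satisfy the weak formulation on the whole of $[0,T]$, and no force is hidden at $t=0$. In particular, if $u_0=0$ and $h=0$, their extensions by zero to $t<0$ are weak solutions of the unforced equations.
\end{remark}

\section{STABILITY AND INSTABILITY OF OPTIMAL CONTROLS WITH RESPECT TO INITIAL DATA}
Let $u_0\in D(A)$ and $\{\phi_\varepsilon\}\subset D(A)$. As in \cite{AG}, we denote by $(\mathbf P_\varepsilon)$ the problem \eqref{P} with initial value $u_0+\phi_\varepsilon$, and by $J_\varepsilon$ its functional. In these problems the state is always the regular solution of Theorem \ref{known}. By the Aubin-Lions lemma, the map $h\mapsto u$ sends weakly convergent sequences to strongly convergent ones in $L^2(Q)^3$. Hence global solutions exist. Let $h_\varepsilon$ be any global solution of $(\mathbf P_\varepsilon)$.

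\begin{theorem}\label{control}
{\rm(i)} If $|\phi_\varepsilon|_{1/2}\to0$, then $|\min J_\varepsilon-\min J|\le C|\phi_\varepsilon|_{1/2}$ for small $\varepsilon$. Moreover, every sequence $h_{\varepsilon_k}$ with $\varepsilon_k\to0$ has a subsequence converging strongly in $L^2(Q)^3$ to a global solution of \eqref{P}.

\noindent{\rm(ii)} Suppose that $0$ is an interior point of $\mathcal M$. For every $u_0\in D(A)$ there are a target $u_d\in C([0,T];H)$ and perturbations $\phi_\varepsilon\in D(A)$ with
\[
\sup_\varepsilon|\phi_\varepsilon|_{1/2}<\infty,\qquad|\phi_\varepsilon|_s\to0\quad\text{for all }0\le s<\tfrac12,
\]
such that the following holds for all sufficiently large $\gamma$. Problem \eqref{P} has a unique global solution $\hat h$, and
\[
J''(\hat h)k^2\ge\frac\gamma2\|k\|^2_{L^2(Q)}\qquad\text{for all }k\in L^2(Q)^3 .
\]
Nevertheless, $h_\varepsilon\to0\ne\hat h$ in $L^2(Q)^3$, and $\min J_\varepsilon\to0<\min J$.
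\end{theorem}
\begin{proof}
(i) By Theorems \ref{known} and \ref{critical}, $|J_\varepsilon-J|\le C|\phi_\varepsilon|_{1/2}$ on any bounded set of controls, once $\varepsilon$ is small. Comparison with a fixed admissible control shows that $\{h_\varepsilon\}$ is bounded. This proves the estimate, and shows that $h_{\varepsilon_k}$ is a minimizing sequence for $J$. Any weak limit of a subsequence is therefore optimal. Along that subsequence both $J$ and its tracking term converge, so the norms of the controls converge and the convergence is strong.

(ii) Let $u^*$ be a solution from Theorem \ref{main} with data $(u_0,0)$, and let $\bar u$ be the regular solution with the same data. Continue $u^*$ beyond $T$ by Theorem \ref{known}, and take
\[
u_d=u^*,\qquad\phi_\varepsilon=u^*(\varepsilon)-u_0 .
\]
These perturbations have the required properties. The uncontrolled state of $(\mathbf P_\varepsilon)$ is $u^*(\cdot+\varepsilon)$. Hence
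\[
\frac\gamma2\|h_\varepsilon\|_{L^2(Q)}^2\le\min J_\varepsilon\le\frac12\|u^*(\cdot+\varepsilon)-u^*\|^2_{L^2(Q)}\to0 .
\]

For the unperturbed problem, the control-to-state map is of class $C^2$, by the implicit function theorem applied to \eqref{abs}; see also \cite[Section 2.3]{AG}. So the Hessian of the tracking term is bounded on some ball around $h=0$, independently of $\gamma$. For large $\gamma$ we have $J''\ge\gamma/2$ on this ball. All global solutions lie in it, because they satisfy $\gamma\|h\|_{L^2(Q)}^2\le2J(0)$. This proves uniqueness and coercivity.

It remains to show that $\hat h\ne0$. Since $\bar u\ne u^*$, there is $w\in C_c^\infty(Q)^3$ with $\dv w=0$ and $\int_Q(\bar u-u^*)\cdot w\ne0$. The field $w$ is the linearized state at $h=0$ in the direction
\[
k=(I+A)\big(w'+Aw+N(\bar u,w)\big)\in L^2(0,T;H).
\]
Thus $J'(0)k\ne0$, and by density $J'(0)$ does not vanish on bounded directions. These directions are feasible with both signs, so $0$ is not optimal. Hence $\hat h\neq0$ and $\min J>0$.
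\end{proof}

\begin{remark}
For the functional \eqref{P}, part (i) replaces the hypothesis $\phi_\varepsilon\to0$ in $V$ of \cite[Theorem 4.1]{AG} by convergence in $V_{1/2}$. Part (ii) shows that no space $V_s$ with $s<1/2$, and in particular not $L^2$, can take its place.
\end{remark}

\end{document}
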